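# When Remembering Is Enough: The Critical Bandwidth of Kernel Repulsion for World-Model Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A world-model planner can be pushed out of a latent trap by placing a repulsive Gaussian kernel on each state it has visited. The existing guarantee for this idea assumes that a cheap exit is always among the candidate plans, so it covers neither long dead ends nor arrival at the goal. We determine when accumulated repulsion makes a local planner complete. Let $\sigma$ be the bandwidth, $R$ the distance within which the planner can move, and $N$ the kernel capacity of the latent space, an effective number of states. The threshold is
$$R=\sigma\sqrt{(6+o(1))\ln N}.$$
Above it, the planner covers every compact connected latent space in $O(N^3\log^4 2N)$ replanning steps. The implied constant does not depend on the dimension or on the shape or depth of the traps. The constant 6 cannot be lowered: for every smaller value there is a space in which an exact planner with a perfect model and unlimited memory never approaches the goal, because its own memory blocks the exit.

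## 1 Introduction

Planners built on latent world models choose actions whose predicted outcome is close to the latent of a goal image. They stall wherever the route to the goal first leads away from it. Zhao et al. (2026) call these regions *latent traps* and propose Episodic Kernel Repulsion (EKR), which penalises plans that end near visited states. EKR needs no training and improves success across several models and planners.

Their bounded-sojourn theorem assumes that, at every step inside a trap, some candidate plan leaves it at a small extra cost. This fails in any dead end longer than the planning horizon. The main question therefore remains: does repulsion from visited states bring a short-sighted planner to the goal?

The usual intuition is that the kernels fill each basin until it overflows. But a Gaussian also raises the cost of places the agent has never been. Many kernels together can raise a doorway faster than the room in which they are placed, and then further memory makes the barrier higher.

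We study repulsion in its cumulative form, in which every visit adds one kernel, and locate the boundary between these two behaviours.

**Contributions.**

- **Completeness.** If $R^2\ge(6+o(1))\sigma^2\ln N$, the planner comes within reach of every possible goal in nearly cubic time (Theorem 1). The latent space need only be compact and connected.
- **Robustness.** The bound allows arbitrary base costs, small model errors, and an optimiser that succeeds only with probability $p$ (Proposition 3).
- **Sharpness.** For every $c<6$, permanent traps exist with $R^2\ge c\,\sigma^2\ln N$, even for the usual squared-distance goal cost (Theorem 2).
- **Technique.** We find a quadratic Lyapunov function for repulsion on an arbitrary domain, and prove a dimension-free Poincaré-type inequality for Gaussian equilibrium measures (Propositions 4 and 6).

## 2 Related Work

**Memory in latent planning.** The closest work is EKR (Zhao et al., 2026). Lin et al. (2026) repel plans from stalled states and show that their penalty vanishes near the goal. Lee et al. (2026) use memory to correct the model's predictions. We know of no earlier end-to-end time bound for kernel repulsion in these planners.

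**Count-based search.** On finite graphs, LRTA\* (Korf, 1990) and a modified counter rule of Thrun (1992) find the goal in polynomial time. Node counting, which must move at every step, can take exponential time (Koenig et al., 2001). These rules update one state at a time, whereas our difficulty comes from the overlap of kernels. Our lower bound uses an LRTA\*-like update on a logarithmic scale.

**Metadynamics.** Filling basins with Gaussians is the idea of metadynamics (Laio and Parrinello, 2002). Fort et al. (2014) compute exit times for the related Wang–Landau algorithm on three states, and Jourdain et al. (2021) prove convergence in one-dimensional models. Badanin and Rogacheva (2026) show that, in the adiabatic limit on an interval, Gaussian hills lead to atomic limiting distributions. Our Lyapunov function is inspired by the quadratic energies in the invariant measures of self-repelling diffusions (Tarrès et al., 2012; Benaïm and Gauthier, 2017). Those constructions need a kernel that commutes with the Laplacian, and ours does not.

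**Greedy energy minimisation.** Placing each new point at the *global* minimum of the accumulated kernel is a form of kernel herding (Chen et al., 2010). A planner can only minimise locally. Our capacity is the maximum diversity of Leinster and Roff (2021) for the Gaussian kernel.

## 3 Method

### 3.1 Problem formulation

The latents of real states form a compact connected set $X\subset\mathbb R^d$. The agent visits $z_1,z_2,\ldots\in X$, one latent per executed plan. Its memory and its repulsion are
$$\nu_t=\sum_{s\le t}\delta_{z_s},\qquad u_t(z)=\sum_{s\le t}k(z,z_s),\qquad k(x,y)=e^{-|x-y|^2/2\sigma^2}.$$
A candidate plan $a$, with base cost $\mathcal C_0(a)$ and predicted end latent $\hat z(a)$, is scored by
$$\mathcal C_0(a)+\lambda\,u_t(\hat z(a)).\tag{1}$$
This differs from EKR in storing every visit, summing the kernels and fixing $\sigma$.

The planner has *reach* $R$ if it can move to the points of $X$ within distance $R$ of $z_t$. Longer moves, including irreversible ones, may also be available. Beyond distance $R$, latent and geodesic distance may be unrelated. The basic example is the *exact planner* for a goal $z_g\in X$:
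$$z_{t+1}\in\arg\min\big\{|y-z_g|^2+\lambda u_t(y):\ y\in X,\ |y-z_t|\le R\big\}.\tag{2}$$

### 3.2 Capacity

For finite signed measures on $X$, write
$$U_\alpha(x)=\int k(x,y)\,d\alpha(y),\qquad \langle\alpha,\beta\rangle=\int U_\alpha\,d\beta,\qquad \|\alpha\|^2=\langle\alpha,\alpha\rangle .$$
The kernel is positive definite, so Cauchy–Schwarz gives
$$|U_\alpha(x)|\le\|\alpha\|,\qquad |U_\alpha(x)-U_\alpha(y)|\le\|\alpha\|\,|x-y|/\sigma.\tag{3}$$

The *capacity* is $N=1/\min_\pi\|\pi\|^2$, where $\pi$ ranges over probability measures on $X$. In particular,
$$t\le\sqrt N\,\|\nu_t\|.\tag{4}$$
If $M$ sets of diameter at most $\sigma$ cover $X$, then $1\le N\le\sqrt e\,M$. Indeed, a partition into such sets $X_i$ gives $\|\pi\|^2\ge e^{-1/2}\sum_i\pi(X_i)^2$.

### 3.3 Local planners

Let $\ell_t=\min\{u_t(y):y\in X,\ |y-z_t|\le R\}$, and let $\mathcal F_t$ be the history up to $z_t$. Our only assumption on the planner is that, for some $p\in(0,1]$ and $\Delta,\eta\ge0$,
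$$\mathbb E\big[u_t(z_{t+1})\mid\mathcal F_t\big]\le p\big(\ell_t+\eta\|\nu_t\|\big)+(1-p)\,u_t(z_t)+\Delta.\tag{A}$$
Here $p$ is the chance that the optimiser succeeds, $\Delta$ accounts for the base cost, and $\eta$ accounts for model error.

The exact planner has $p=1$ and $\eta=0$. Its $\Delta$ is the largest variation of $\mathcal C_0/\lambda$ over a single ball of radius $R$, so the total depth of a trap does not enter. Appendix A.1 verifies (A) for other planners.

## 4 Main Results

### 4.1 Narrow kernels make the planner complete

Put
$$J=\lceil\log_2 4N\rceil,\qquad Q=10^4J^4N^3,\qquad T_{\rm cov}=\inf\Big\{t\ge1:\min_Xu_t\ge\frac{t}{2N}\Big\}.$$

**Theorem 1 (Completeness).** *Let $X$ be compact and connected. Suppose that $R^2\ge2\sigma^2\ln Q$ and that (A) holds with $\eta\le\sqrt N/(2Q)$. Then*
$$\mathbb E\,T_{\rm cov}\le1+\frac{(1+\Delta)\,Q}{p}.$$
*If $p=1$ and (A) holds pathwise, without the expectation, then $\min_Xu_t\ge t/(2N)$ for every $t\ge(1+\Delta)Q$.*

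At time $T_{\rm cov}$, every $x\in X$ satisfies $k(x,z_s)\ge1/(2N)$ for some visited $z_s$. That state lies within distance $\sigma\sqrt{2\ln 2N}\le R/\sqrt3$ of $x$. Every possible goal has therefore been within reach, and an agent that takes a goal-reaching plan when one is available has succeeded.

For fixed $X\subset\mathbb R^d$ and $R>0$, the bandwidth condition holds for all small $\sigma$, because $N=O(\sigma^{-d})$. More generally, the covering bound of Section 3.2 controls $N$ by the intrinsic dimension of $X$.

### 4.2 Wider kernels create permanent traps

**Theorem 2 (Permanent traps).** *For every $c\in(0,6)$ there is a constant $C$ with the following property. Let $R/\sigma\ge C$ and $0<\lambda\le\sigma^2e^{-R^2/\sigma^2}$. Then there are a compact connected $X\subset\mathbb R^d$ and points $z_1,z_g\in X$, with*
$$d\le CR^2/\sigma^2\qquad\text{and}\qquad R^2\ge c\,\sigma^2\ln N,$$
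*such that the exact planner (2), under any tie-breaking, never comes within distance $R$ of $z_g$.*

Theorem 1 applies to the exact planner for every $\lambda>0$, and $2\ln Q=(6+o(1))\ln N$. The two theorems therefore match. As $R/\sigma\to\infty$, the least capacity of a connected space that can keep the exact planner out of reach of its goal forever is
$$\exp\Big((1+o(1))\frac{R^2}{6\sigma^2}\Big).$$

### 4.3 Where the constant comes from

In the upper bound, the part of a kernel that lies beyond the planner's reach has weight at most $Ne^{-R^2/2\sigma^2}$. Connectedness supplies a restoring effect of order $N^{-2}$, up to logarithms. The two balance when $e^{-R^2/2\sigma^2}=N^{-3}$.

In the lower bound, measure length in units of $\sigma\sqrt{\ln N}$. Visits spread over a high-dimensional unit sphere make its interior more costly than the sphere itself. Two such spheres in orthogonal subspaces, with centres 2 apart, obstruct the whole segment between their centres. Their points are at squared distance $1+4+1=6$.

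With less reach than this, the agent must overfill one sphere before it can cross to the next. A loop of spheres amplifies the excess until the fullest one blocks the exit from the emptiest.

## 5 Limitations

**Form of the memory.** The results concern cumulative repulsion and, for Theorem 1, the ungated mean kernel with a large weight. They do not cover gated top-$k$ EKR or an adaptive bandwidth.

**Accuracy.** The tolerated model error is polynomially small in $N$, and any unexecuted part of a plan counts towards it.

**What is sharp.** The constant 6 is optimal over all dimensions and weights. Our trap has dimension $O(R^2/\sigma^2)$ and uses a small $\lambda$. In fixed dimension a wider kernel may be safe. We do not claim that the cubic time bound is optimal.

## 6 Conclusion

Accumulated repulsion turns a local planner into a complete one, with no map or learned distance, provided that the bandwidth is below about $R/\sqrt{6\ln N}$. Above that value, memory can sustain a trap forever. A safe bandwidth thus depends on the planner's reach, and only logarithmically on the size of the latent space.

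## A Theoretical analysis

### A.1 Planners that satisfy (A)

**Proposition 3 (Three planners).**

*(a) Suppose that each $y\in X$ within $R$ of $z_t$ is within $\varepsilon$ of some candidate's predicted end latent, and that the executed plan ends within $\varepsilon$ of its prediction. If base costs within a step differ by at most $\omega$, then minimising (1) gives (A) pathwise with $p=1$, $\Delta=\omega/\lambda$ and $\eta=2\varepsilon/\sigma$.*

*(b) In the same setting, use the mean-kernel cost $\mathcal C_0+\lambda c_{\rm ref}\,u_t/t$, where $c_{\rm ref}>0$ may change with $t$. If base costs within a step differ by at most $\omega c_{\rm ref}$, then (A) holds pathwise with $p=1$, $\Delta=0$ and $\eta=2\varepsilon/\sigma+\omega\sqrt N/\lambda$.*

*(c) Suppose that one proposal $Y\in X$ is drawn per step and accepted by the Metropolis rule for $\mathcal C_0+\lambda u_t$ at temperature $\vartheta\ge0$. Suppose also that $|\mathcal C_0(Y)-\mathcal C_0(z_t)|\le\omega$, and that $\Pr[|Y-y|\le\varepsilon\mid\mathcal F_t]\ge p$ for each $y\in X$ within $R$ of $z_t$. Then (A) holds with $\Delta=(\omega+\vartheta)/\lambda$ and $\eta=\varepsilon/\sigma$.*

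*Proof.* Let $y$ attain $\ell_t$. For (a), compare the selected plan with the candidate predicted to end near $y$, and apply (3) twice. In (b), the term $\omega/\lambda$ becomes $t\omega/\lambda$, which is at most $\omega\sqrt N\|\nu_t\|/\lambda$ by (4).

In (c), a proposal that raises the cost by $x$ contributes at most $xe^{-x/\vartheta}\le\vartheta$ in expectation. Hence
$$\mathbb E[u_t(z_{t+1})\mid\mathcal F_t,Y]\le\min\{u_t(z_t),u_t(Y)\}+(\omega+\vartheta)/\lambda.$$
With probability at least $p$, we have $u_t(Y)\le\ell_t+\varepsilon\|\nu_t\|/\sigma$ by (3). ∎

### A.2 A Lyapunov function

A minimiser $\pi$ in the definition of $N$ exists by weak compactness. Differentiating $\|(1-s)\pi+s\delta_x\|^2$ at $s=0$ gives $U_\pi(x)\ge\|\pi\|^2$ on $X$. Integrating against $\pi$ shows that equality holds on its support. By this classical argument, the *equilibrium measure* $\mu=N\pi$ satisfies
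$$\mu(X)=\|\mu\|^2=N,\qquad U_\mu\ge1\text{ on }X,\qquad U_\mu=1\text{ on }\operatorname{supp}\mu.\tag{5}$$

Define the Dirichlet form
$$\mathcal E(f)=\tfrac12\iint\big(f(x)-f(y)\big)^2k(x,y)\,d\mu(x)\,d\mu(y).$$
By (5),
$$\|f\mu\|^2=\int f^2d\mu-\mathcal E(f).\tag{6}$$
For a finite positive measure $\nu$ with potential $u=U_\nu$, set
$$\Phi(\nu)=\|\nu\|^2-\int u^2d\mu=\|\nu-u\mu\|^2+\mathcal E(u).\tag{7}$$
The second equality follows from (6) and $\langle\nu,u\mu\rangle=\int u^2d\mu$.

**Proposition 4 (Local planning keeps $\Phi$ small).** *Let $\tau=Ne^{-R^2/2\sigma^2}\le1$ and $a_t=u_t(z_{t+1})$. Every trajectory satisfies*
$$\Phi(\nu_T)\le\tau\|\nu_T\|^2+2\sum_{t=1}^T(1+a_t-\ell_t).$$

*Proof.* With $a_0=0$, we have $u_t(z_t)=a_{t-1}+1\ge\ell_t$ and $\|\nu_T\|^2=\sum_{t\le T}(2u_t(z_t)-1)$. Therefore
$$\sum_{t\le T}(2\ell_t-1)\le\|\nu_T\|^2\le\sum_{t\le T}(2a_t+1).\tag{8}$$

The function $u_t^2-u_{t-1}^2=k(\cdot,z_t)\big(2u_t-k(\cdot,z_t)\big)$ is nonnegative. On the points of $X$ within $R$ of $z_t$, it is at least $(2\ell_t-1)k(\cdot,z_t)$. By (5), the integral of $k(\cdot,z_t)$ over those points against $\mu$ is at least $1-\tau$. Thus
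$$\int(u_t^2-u_{t-1}^2)\,d\mu\ge(1-\tau)(2\ell_t-1),$$
the case $2\ell_t<1$ being trivial.

Summing and using the left side of (8) gives
$$\int u_T^2\,d\mu\ge\sum_{t\le T}(2\ell_t-1)-\tau\|\nu_T\|^2.$$
Subtract this from the right side of (8). ∎

### A.3 A dimension-free capacity inequality

We next show that a small $\Phi$ forces the memory to cover $X$. The support of $\mu$ may be disconnected, so we need to transfer the connectedness of $X$ to $\mu$.

**Lemma 5 (Interaction through a common point).** *For finite positive measures $\alpha,\beta$ on $X$ and any point $x$,*
$$\langle\alpha,\beta\rangle\,\|\alpha\|\,\|\beta\|\ge U_\alpha(x)^2\,U_\beta(x)^2.$$

*Proof.* We may take $x=0$, $\sigma=1$ and both measures nonzero. Put $a=U_\alpha(0)$ and $b=U_\beta(0)$. Let $\bar y_\alpha$ and $\bar y_\beta$ be the means of the probability measures $k(0,\cdot)\alpha/a$ and $k(0,\cdot)\beta/b$.

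Since $k(y,y')=k(0,y)k(0,y')e^{y\cdot y'}$, Jensen's inequality gives
$$\langle\alpha,\beta\rangle\ge ab\,e^{\bar y_\alpha\cdot\bar y_\beta},\qquad\|\alpha\|\ge a\,e^{|\bar y_\alpha|^2/2},\qquad\|\beta\|\ge b\,e^{|\bar y_\beta|^2/2}.$$
The product of the right sides is $a^2b^2e^{|\bar y_\alpha+\bar y_\beta|^2/2}\ge a^2b^2$. ∎

**Proposition 6 (Capacity inequality).** *If $X$ is compact and connected, every finite positive measure $\nu$ on $X$ satisfies*
$$\min_XU_\nu\ge\frac{\|\nu\|}{\sqrt N}-24J^2\sqrt{N\,\Phi(\nu)}.$$

*Proof.* Write $u=U_\nu$, $\mathcal E=\mathcal E(u)$ and $\Phi=\Phi(\nu)$.

*Step 1: order the mass of $\mu$ by $u$.* Take $Y\sim\mu/N$. The randomised quantile transform gives a variable $S$, uniform on $[0,N]$, and a nondecreasing $v\ge0$ with $u(Y)=v(S)$ almost surely. For an interval $A$, let $\mu_A=N\Pr[Y\in\cdot\,,\,S\in A]$, and write $U_A$ for its potential. From $k\le1$ and (5),
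$$U_A\le|A|,\qquad\|\mu_A\|^2\le|A|.\tag{9}$$

Let $s_-$ be the least $s$ with $\max_XU_{[0,s]}\ge\frac12$, and let $s_+$ be the greatest $s$ with $\max_XU_{[s,N]}\ge\frac12$. These maxima are continuous in $s$, so they equal $\frac12$ at $s_-$ and $s_+$ respectively. As $U_\mu\ge1$,
$$U_{[s_-,N]}\ge\tfrac12\quad\text{and}\quad U_{[0,s_+]}\ge\tfrac12\quad\text{throughout }X.\tag{10}$$
In particular $s_-\le s_+$. Put $v_\pm=v(s_\pm)$.

*Step 2: remove the tails.* Since $\mathcal E=\iint(u(y')-u(y))_+^2\,k\,d\mu\,d\mu$, the bounds (10) give
$$\int(v_--u)_+^2\,d\mu\le2\mathcal E,\qquad\int(u-v_+)_+^2\,d\mu\le2\mathcal E.$$
Let $\bar u$ be $u$ clipped to $[v_-,v_+]$. By (6) and (7),
$$\|\nu-\bar u\mu\|\le\sqrt{\Phi-\mathcal E}+2\sqrt{\mathcal E}\le\sqrt{5\Phi}.$$
With (3) and (5), this yields
$$\min_Xu\ge v_--\sqrt{5\Phi},\qquad\|\nu\|\le v_+\sqrt N+\sqrt{5\Phi}.\tag{11}$$

*Step 3: find interaction across every cut.* Fix $s\in[s_-,s_+]$. The closed sets $\{U_{[0,s]}\ge\frac12\}$ and $\{U_{[s,N]}\ge\frac12\}$ are nonempty and cover $X$. By connectedness they share a point $x$.

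The interval $[s-\frac14,s]$ contributes at most $\frac14$ to $U_{[0,s]}(x)$. The rest of $[0,s]$ is covered by the $J$ intervals $[s-2r,s-r)$ with $r=2^j/4$, $0\le j<J$. One of these, $A=[s-2r,s-r)$, has $U_A(x)\ge1/(4J)$. Likewise, some $B=(s+r',s+2r']$ has $U_B(x)\ge1/(4J)$.

Both intervals carry mass, so the gap $I=(s-r,s+r')$ between them has its endpoints in $(0,N)$. Lemma 5 and (9) give
$$\langle\mu_A,\mu_B\rangle\ge\frac{(4J)^{-4}}{\sqrt{rr'}}\ge\frac{2\,(4J)^{-4}}{|I|}.$$
The values of $u$ under $\mu_B$ exceed those under $\mu_A$ by at least $g_I=v(s+r')-v(s-r)$.

*Step 4: add the cuts.* The open intervals $I$ cover $[s_-,s_+]$. Choose a minimal finite subcover. No point lies in more than two of its intervals, so $\sum|I|\le2N$.

If $(a,b)\in A\times B$, then $(a+b)/2\in I$. Hence no point lies in more than two of the chosen rectangles $A\times B$, and
$$2\mathcal E\ge\sum_Ig_I^2\,\langle\mu_A,\mu_B\rangle\ge2\,(4J)^{-4}\sum_I\frac{g_I^2}{|I|}.$$
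Monotonicity of $v$ and Cauchy–Schwarz now give
$$(v_+-v_-)^2\le\Big(\sum_Ig_I\Big)^2\le512\,NJ^4\mathcal E.$$
Combine this with (11) and $\mathcal E\le\Phi$. Since $N\ge1$ and $J\ge2$,
$$\frac{\|\nu\|}{\sqrt N}-\min_Xu\le\big(\sqrt{512N}\,J^2+2\sqrt5\big)\sqrt\Phi\le24J^2\sqrt{N\Phi}.\qquad∎$$

### A.4 Proof of Theorem 1

Suppose that $\min_Xu_t<t/(2N)$. By (4), this minimum is below $\|\nu_t\|/(2\sqrt N)$. Proposition 6 then gives
$$\Phi(\nu_t)>\frac{\|\nu_t\|^2}{2304\,J^4N^2}\ge\frac{4N}{Q}\|\nu_t\|^2.\tag{12}$$

Fix an integer $M$ and let $T=\min\{T_{\rm cov}-1,M\}$. The event $\{t\le T\}$ belongs to $\mathcal F_t$, so we may sum (A) over $t\le T$ and take expectations. We use three facts:

- $u_t(z_t)=a_{t-1}+1$;
- $\sum_{t\le T}a_{t-1}\le\sum_{t\le T}a_t$;
- $\sum_{t\le T}\|\nu_t\|\le T\|\nu_T\|\le\sqrt N\|\nu_T\|^2$.

After rearranging and dividing by $p$,
$$\mathbb E\sum_{t\le T}(1+a_t-\ell_t)\le\eta\sqrt N\,\mathbb E\|\nu_T\|^2+\frac{1+\Delta}{p}\,\mathbb ET.$$
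The hypotheses give $\tau\le N/Q$ and $2\eta\sqrt N\le N/Q$. By Proposition 4,
$$\mathbb E\,\Phi(\nu_T)\le\frac{2N}{Q}\,\mathbb E\|\nu_T\|^2+\frac{2(1+\Delta)}{p}\,\mathbb ET.\tag{13}$$

Inequality (12) applies at time $T$, except that both sides vanish if $T=0$. Together with (4) and (13), it gives
$$(\mathbb ET)^2\le N\,\mathbb E\|\nu_T\|^2\le\frac{(1+\Delta)Q}{p}\,\mathbb ET.$$
Letting $M\to\infty$ proves the first claim.

In the pathwise case, (13) holds at every time $t$ without expectations. Then (12) and (4) force $t<(1+\Delta)Q$, which proves the second claim. ∎

### A.5 Proof of Theorem 2

Fix $\kappa\in(0,\frac14]$ with $c<6-\kappa$, and define $n$ by $R^2=(6-\kappa)\sigma^2\ln n$. Take $\sigma\sqrt{\ln n}$ as the unit of length, and rescale $\lambda$ accordingly. Then
$$k(x,y)=n^{-|x-y|^2/2},\qquad R^2=6-\kappa,\qquad\lambda\le n^{-5}.$$

Choose an integer $q$ large in terms of $\kappa$, and put
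$$\delta=\frac5{8q},\qquad m=4q+2,\qquad\xi=\frac{\delta}{300m}.$$
We take $n$ large in terms of $q$. Constants in $O(\cdot)$ are absolute, and $a\pm b$ denotes a number within $b$ of $a$.

**The space.** Let $D=1+\sqrt{1-6\delta}=2-O(\delta)$ and $w=\sqrt{5.5}$. These choices give
$$\tfrac12\big(1-(D-1)^2\big)=3\delta,\qquad\tfrac12\big(1-D^2/4\big)\ge\delta.\tag{14}$$
In the plane $\mathbb R^2\times\{0\}\subset\mathbb R^3$, place centres
$$c_1=(0,w),\quad c_{q+1}=(0,w+qD),\quad c_{3q+1}=(-qD,0),\quad c_{m-1}=(0,0),\quad c_m=(D,0).$$
Let $c_{2q+1}=(-qD,qD)+O(1)$ be the point at distance $qD$ from both $c_{q+1}$ and $c_{3q+1}$. Space the other centres equally along the four resulting sides. Consecutive centres are then $D$ apart, and the three corners have angles $\pi/2+O(\delta)$.

The set $X_0$ is the union of the following pieces.

- The *edges* $[c_i,c_{i+1}]$ for $i<m$.
- A *spur* from $c_{m-1}$ to $y_*=\sqrt{1-2\delta}\,(\frac12,\frac{\sqrt3}2)$.
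- The *exit arc* $\{(0,w\cos\varphi,w\sin\varphi):0\le\varphi\le\pi\}$, from $c_1$ to $z_*=(0,-w,0)$.
- A *room* at each $c_i$, made of $\lceil n\rceil$ unit *spokes* $\{c_i+re:0\le r\le1\}$. Their outer ends are called *tips*.

All $m\lceil n\rceil$ spoke directions are orthogonal to $\mathbb R^3$, and their pairwise inner products lie in $[-\xi,\xi]$. Random sign vectors and Hoeffding's inequality provide such directions in dimension $O(\xi^{-2}\ln(mn))$.

We will use the following distances, each valid up to $O(\delta)$.

- Nonconsecutive centres have squared distance at least 8, except that $|c_1-c_{m-1}|^2=5.5$.
- The arc, the first side and the rooms on that side have squared distance at least $5.5+a^2$ from $(a,0)$.
- $|y_*-c_m|^2=3$ and $2.4<|y_*-c_1|^2<2.5$.

**The goal.** Define
$$f=\sum_{i=1}^mn^{3/2+i\delta}k(\cdot,c_i)\le n^5,\qquad\zeta(z)=\big(\ln^2n+\lambda f(z)-|z-z_*|^2\big)^{1/2}.$$
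Add one coordinate. Let $X$ be the graph of $\zeta$ over $X_0$, together with the segment from $(z_*,\zeta(z_*))$ to the goal $z_g=(z_*,0)$. This set is compact and connected, and its dimension is as claimed. The agent starts above a tip of room 1.

The oscillation of $\zeta$ is $O(q^2/\ln n)$, which is $o(\sigma)$ because $\sigma=1/\sqrt{\ln n}$. Hence $O(mn\sqrt{\ln n})$ sets of diameter $\sigma$ cover $X$. It follows that $\ln N\le(1+o(1))\ln n$, so $R^2\ge c\,\sigma^2\ln N$.

On the graph, the squared distance to $z_g$ is $\ln^2n+\lambda f$, so the planner minimises $f+u_t$. Projection to $X_0$ changes squared distances by $O(q^4/\ln^2n)$, and kernel values by a factor $1+o(1)$.

From now on we work with the projected trajectory and write $h=f+\sum_{s\le t}k(\cdot,z_s)$. As long as $|z_t-z_*|>R$, the final segment is out of reach, and
$$|z_{t+1}-z_t|\le R,\qquad h(z_{t+1})\le2h(y)\quad\text{for all }y\in X_0\text{ with }|y-z_t|^2\le5.\tag{15}$$

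**Levels.** Give a visit $z_s$ to room $i$ the weight $n^{-|z_s-c_i|^2/2}$. Define the current *level* $x_i$ of that room, and the *height* $H$, by
$$n^{x_i+1/2}=n^{3/2+i\delta}+\text{total weight in room }i,\qquad H(z)=\max_i\Big[x_i+\frac{1-|z-c_i|^2}2\Big].$$
Initially $x_i=1+i\delta$, and one visit raises a level by at most $\xi$. Call a visit outside the rooms a *crossing*. The induction below keeps the number of crossings at most $n^{\min_ix_i}$.

For a visit at $c_i+re$,
$$k(z,c_i+re)=n^{-|z-c_i|^2/2}\;n^{-r^2/2}\;n^{r(z-c_i)\cdot e}.$$
The last exponent lies in $[0,1]$ if $z$ is on the same spoke, and in $[-\xi,\xi]$ otherwise. Thus $h\ge n^{H-\xi}$ on $X_0$.

A *test point* is a point of an edge or of the spur, or the tip of a spoke of least weight in its room. At a test point, $h\le(m+2)n^{H+\xi}$. To see this, note that each room, with its term of $f$, contributes at most $n^{H+\xi}$, apart from the test point's own spoke. That spoke has weight at most $n^{x_i-1/2}$, so it contributes at most $n^{x_i}\le n^H$. The crossings also contribute at most $n^H$.

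By (15), for large $n$,
$$H(z_{t+1})\le H(y)+3\xi\quad\text{for every test point }y\text{ with }|y-z_t|^2\le5.\tag{16}$$

**The invariant.** We show that the agent runs through rooms $1,\ldots,m$ in endless laps, with one crossing after each room. At the start of lap $b$,
$$|x_m-x_i-(m-i)\delta|\le30(m-i)\xi\ \ \text{for all }i,\qquad L:=x_m-m\delta\ge1+3\delta(b-1).\tag{17}$$
This holds for $b=1$. When the agent enters room $j$, define its threshold
$$\theta_j=x_{j+1}+3\delta\quad(j<m),\qquad\theta_m=x_{m-1}+\delta.$$

*Claim.* The agent stays in room $j$ until $x_j=\theta_j\pm10\xi$. It then makes one crossing, within $O(\delta)$ of the midpoint of $[c_j,c_{j+1}]$, or of $y_*$ if $j=m$. Next it enters room $j+1$, or room 1 if $j=m$.

Assume (17) and the Claim for the earlier rooms of the lap. Since $30m\xi=\delta/10$,
$$x_i=L+(i+4)\delta\pm\tfrac\delta{10}\quad(i<j),\qquad x_i=L+i\delta\pm\tfrac\delta{10}\quad(i>j).\tag{18}$$
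Also $\theta_j\pm10\xi$ lies within $\delta/10$ of $L+(j+4)\delta$.

We verify below that $x_j\le\theta_j+10\xi$ throughout the stay. Consequently $x_i=L+i\delta+O(\delta)$ for all $i$, and any two levels differ by at most $\frac52+O(\delta)$. This gives three facts about $H$.

- **(H1)** At a tip of room $i$, $H=x_i$. A neighbouring room contributes $x_i-2+O(\delta)$ to the maximum, and any other contributes at most $x_i+2.5-2.75+O(\delta)$.

- **(H2)** Within $O(\delta)$ of an edge's midpoint, one of its two ends attains the maximum in $H$. Every other centre has squared distance at least $5-O(\delta)$, and either squared distance at least 11 or level at most $O(\delta)$ above those of the ends. Similarly, $H(y_*)=x_{m-1}+\delta$.

- **(H3)** In room $i$, $H\ge x_i$. On an edge with nearer end $c_i$, we have $H\ge x_i+\delta$ by (14). The same holds on the spur with $i=m-1$. On the arc,
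$$H\ge x_{m-1}-\tfrac94\ge x_1+\tfrac14-O(\delta).$$

The last bound is what blocks the exit.

**Proof of the Claim: inside a room.** By (16) and (H1), each visit $c_j+re$ has $r^2\ge1-6\xi$, and the next point $y$ satisfies
$$H(y)\le x_j+3\xi.\tag{19}$$
If $y$ is outside room $j$, the reach constraint gives $|y-c_j|^2\le5-\kappa+8\xi$. The distances listed above leave four possibilities.

1. *The point $y$ is on a spoke or on the other edge at a neighbouring centre $c_i$, or on the spur with $j=m-2$.* This segment makes an angle of at least $\pi/2-O(\delta)$ with $[c_i,c_j]$. Hence $|y-c_i|^2\le1-\kappa+O(\delta)$ and $H(y)\ge x_j+\kappa/2-O(\delta)$, contradicting (19).

2. *The point $y$ is on the arc or the spur with $j\le2$, or on the spur with $j=m-1$.* Then (H3) contradicts (19).

3. *The point $y$ is on an edge $[c_j,c_i]$, at distance $s$ from $c_j$.* Then (19) requires
$$\tfrac12(1-s^2)\le3\xi,\qquad x_i+\tfrac12\big(1-(D-s)^2\big)\le x_j+3\xi.$$
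The first inequality gives $s\ge1-6\xi$. By (14), the second then gives $x_j\ge x_i+3\delta-10\xi$. For $i=j-1$ this is impossible by (18). For $i=j+1$ it says that $x_j\ge\theta_j-10\xi$. As $x_j\le\theta_j+10\xi$, the second inequality also forces $s\le1+O(\xi)$.

4. *The point $y$ is on the spur and $j=m$.* Then $H(y)\ge x_{m-1}+\frac12(1-|y|^2)\ge\theta_m$. So (19) gives $x_m\ge\theta_m-3\xi$ and $|y-y_*|=O(\xi)$.

The agent can therefore leave only at the level and place stated in the Claim.

Conversely, suppose that $x_j\ge\theta_j+8\xi$. Use the test point at distance $1+4\xi$ from $c_j$ along $[c_j,c_{j+1}]$, or use $y_*$ if $j=m$. By (H2), its height is at most $\max\{x_j-4\xi,\theta_j+4\xi\}=x_j-4\xi$. Then (16) and (H3) force the agent out of the room.

Thus $x_j$ never exceeds $\theta_j+9\xi$. Each visit adds weight at least $n^{-1/2}$, so the stay is finite.

**Proof of the Claim: at a crossing.** First let $j<m$. The tips of room $j+1$ are at squared distance $2+O(\delta)$, so the next point has height at most $x_{j+1}+3\xi$.

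The arc is within reach only if $j=1$, and then (H3) excludes it. Every other reachable point is associated in (H3) with a centre $c_i$ having $i\ge j-2$. In particular, crossings on the horizontal axis have squared distance at least $6.5-O(\delta)$ from the first side and its rooms. By (18) and the final value of $x_j$, every $i\ge j-2$ other than $j+1$ has $x_i\ge x_{j+1}+0.8\delta$. So (H3) leaves only room $j+1$.

Now let $j=m$. The tips of room 1 are at squared distance less than 4. All other levels exceed $x_1$ by at least $0.8\delta$, so (16) and (H3) leave only room 1. This proves the Claim.

**Closing the induction.** The levels after the lap are
$$x_j'=x_{j+1}+3\delta\pm10\xi\quad(j<m),\qquad x_m'=x_{m-1}'+\delta\pm10\xi=x_m+4\delta\pm20\xi.$$
For $j<m$, it follows that
$$|x_m'-x_j'-(m-j)\delta|\le|x_m-x_{j+1}-(m-j-1)\delta|+30\xi\le30(m-j)\xi.$$
Moreover $L$ has grown by at least $3\delta$. Hence (17) holds for the next lap.

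Two side conditions remain. During lap $b$, the number of crossings is at most $mb\le n^{1+3\delta(b-1)}\le n^{\min_ix_i}$, as (16) required. Also, every visited point is near a tip, an edge midpoint or $y_*$. Its squared distance from $z_*$ is therefore at least $6.5-O(\delta)>R^2$, as (15) required.

The laps thus continue forever. Since $z_g$ projects to $z_*$, the agent never comes within distance $R$ of the goal. ∎
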